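# A Short Consistency Proof For Local Smoothing Image Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu and Sun (2007) estimate the boundary of a microarray spot by maximizing, along each ray from the center, the difference between two one-sided kernel averages. Their main theorem says that the estimated radius function converges almost surely and uniformly, at the rate of the bandwidth $h$. This paper gives a short, self-contained proof. The setting is an $n\times n$ image of a piecewise continuous function with a nonvanishing jump along a smooth star-shaped curve, a radial Lipschitz kernel, and $h\to0$ with $\sqrt{\log n}/(nh^2)\to0$. The errors need only finite variances. As in the original proof, they come from fixed i.i.d. sequences, and the search avoids a thin strip along the image border. Examples show that neither convention can simply be dropped. The new proof uses no truncation, no bias expansion and no second derivatives, and a few more lines improve the rate to $o(h)$.

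**Key Words:** Boundary curves; Consistency; Edge detection; Image segmentation; Jump regression; Local polynomial kernel smoothing; Self-normalized sums.

## 1 Introduction

This paper concerns the consistency of a segmentation procedure for spotted microarray images. Each grid cell of such an image contains a spot, and segmentation means estimating the closed curve that separates the spot from its background. Qiu and Sun (2007), called QS below, fit a local plane at each point and cut the smoothing window in two, perpendicularly to the fitted gradient. They locate the curve where the averages over the two halves differ most. Their main result, Theorem 3.2, bounds the error of this estimator uniformly over all rays.

Several related procedures have been analyzed. Qiu and Yandell (1997) detect jumps with local least squares planes. Qiu (1997) rotates a pair of one-sided kernels, and Garlipp and Müller (2007) correct and extend that method. Bengs, Eulert and Holzmann (2019) obtain consistency and confidence sets for rotated kernel differences. The last three papers optimize over the direction of the cut, whereas QS read it from an estimated gradient. We know of no proof of the theorem of QS other than their own.

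That proof has several layers. It first expands the bias and the random part of the gradient estimator, both away from the curve and near it (their Theorem 3.1). The random part is handled by truncation, and the three estimates this requires are referred to arguments in Qiu (2002). Similar arguments are then invoked for the one-sided averages. Finally, the curve is expanded to second order in local coordinates.

We keep the overall plan of QS, which is to show that the criterion is small away from the curve and close to the jump size on it. The simplification comes from one observation. A window holds about $n^2h^2$ pixels, and the bandwidth condition of QS says exactly that $n\sqrt{\log n}=o(n^2h^2)$. It is therefore enough to bound the noise in each window by $O(n\sqrt{\log n})$, a crude bound that ignores the size of the window. This bound follows from one elementary inequality, without truncation. After that, every sum in the procedure can be replaced by an integral, and the rest is first-order calculus.

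The tools are not new. The exponential inequality and its proof come from Lemma 2.1 of Bercu and Touati (2008). Counting the subsets cut out by a class of sets is the method of Vapnik and Chervonenkis (1971). Reducing kernel sums to sums over sets is a form of the integration by parts used by Nadaraya (1965).

Section 2 recalls the procedure, Section 3 states the results and compares their conditions with those of QS, and Section 4 contains some remarks. The whole proof is in Appendices A and B. Appendix C contains the examples, which the proof does not use.

## 2 The Segmentation Procedure

### 2.1 Formulation of the problem

The grid cell $\Omega=[-1/2,1/2]^2$ is tiled by $N=n^2$ squares of side $1/n$, each carrying one pixel $z$. The observations are
$$Z_z=f(z)+\epsilon_z .$$
With $e_\theta=(\cos\theta,\sin\theta)$, the boundary curve is $\Gamma=\{r(\theta)e_\theta:0\le\theta<2\pi\}$. The foreground is the region inside $\Gamma$, and the background is the part of $\Omega$ outside it.

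### 2.2 Segmentation by gradient estimation

Let $B$ be the closed unit disc, $K$ a kernel supported on $B$, and $h=h_N$ the bandwidth. The *window* at $p\in\Omega$ is $p+hB$, and we write $u_z=(z-p)/h$. For a half-plane $H$ bounded by a line through the origin, the one-sided average is
$$\widehat a(p,H)=\frac{\sum_z Z_z\,(K1_H)(u_z)}{\sum_z (K1_H)(u_z)}. \tag{1}$$
The estimated gradient $G(p)$ is the slope in the local linear fit
$$\min_{\alpha\in\mathbb R,\;G\in\mathbb R^2}\ \sum_z\{Z_z-\alpha-G\cdot(z-p)\}^2K(u_z). \tag{2}$$
For $p=te_\theta$, the detection criterion is
$$M_N^*(t,\theta)=|\widehat a(p,H)-\widehat a(p,H^c)|,\qquad H=\{u:G(p)\cdot u>0\}. \tag{3}$$
If $G(p)$ is zero or not unique, any dividing line through the origin may be used.

The estimator $\widehat r^*(\theta)$ maximizes $M_N^*(t,\theta)$ over a search set $I_\theta$ of radii, with ties averaged. If the supremum is not attained, one may take any radius that comes within $o(1)$ of it, uniformly in $\theta$. The proof covers this choice as well.

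## 3 Statistical Properties

We use the following conditions.

**(C1)** The function $r$ is positive, $2\pi$-periodic and continuously differentiable, and $\Gamma$ lies in the interior of $\Omega$.

**(C2)** The restrictions of $f$ to the foreground and the background extend to continuous functions $f_1$ and $f_2$ on the closures of these regions. At each point of $\Gamma$, $f$ equals one of them. The jump $J=f_1-f_2$ satisfies $|J|\ge J_0>0$ on $\Gamma$.

**(C3)** The kernel $K$ is a radially symmetric density with support $B$, and it is Lipschitz on $B$. The bandwidth satisfies $h\to0$ and $\sqrt{\log n}/(nh^2)\to0$.

**(C4)** Within each image, the errors are independent, with mean zero and variances at most $\sigma^2$. Almost surely, $\sum_z\epsilon_z^2=O(N)$.

**(C5)** The set $I_\theta$ contains $r(\theta)$, and each point $te_\theta$ with $t\in I_\theta$ lies in $\Omega$, at distance at least $h/2$ from its border.

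Conditions (C1) and (C2) weaken the second-order smoothness assumed by QS. We read their assumptions as their proof does: the closed curve is smooth at $\theta=0$ too, and $f$ has a limit from each region at every point of $\Gamma$. Condition (C3) is theirs unchanged.

Condition (C4) covers their errors, which are i.i.d. with finite variance in each region. An almost sure statement needs a joint law for images of different sizes, and the truncation in QS indexes the errors as terms of a fixed sequence. Accordingly, let the $k$th pixel receive $\xi_k$ in the foreground and $\eta_k$ in the background, where $(\xi_k)$ and $(\eta_k)$ are independent i.i.d. sequences with mean zero and finite variances. Then
$$\sum_z\epsilon_z^2\le\sum_{k\le N}(\xi_k^2+\eta_k^2)=O(N)\quad\text{a.s.}$$
by the strong law of large numbers. The same holds for fixed double arrays.

Any other joint law leaves the distribution of each image unchanged, so the results below then hold in probability. If fourth moments are finite, Chebyshev's inequality and the Borel–Cantelli lemma give (C4) under every joint law.

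Condition (C5) holds for large $n$ when $I_\theta=[0,R_\theta-h]$, where $R_\theta$ is the length of the ray within $\Omega$. This is the range treated in the proof of QS. It also holds for the trimmed range that they recommend in practice, provided that range contains $r(\theta)$. Their definition of the estimator nominally allows all of $[0,R_\theta]$, but under that reading the theorem is false (Example 1).

The first result contains all the probability that we need. Let $\mathcal W$ consist of the functions $K(u)$, $u_1K(u)$, $u_2K(u)$ and $K(u)1_H(u)$, where $H$ ranges over all open or closed half-planes.

**Theorem 3.1** *Under (C3) and (C4),*
$$\sup_{p\in\Omega,\;w\in\mathcal W}\Big|\sum_z\epsilon_z\,w(u_z)\Big|=O\big(n\sqrt{\log n}\big)\quad\text{a.s.} \tag{4}$$

The second result is the main theorem of QS, together with a sharpening.

**Theorem 3.2** *Under (C1)–(C5),*
$$\sup_{\theta\in[0,2\pi)}|\widehat r^*(\theta)-r(\theta)|=O(h)\quad\text{a.s.} \tag{5}$$
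*Moreover, $O(h)$ can be replaced by $o(h)$.*

## 4 Concluding Remarks

The proof needs the direction of the estimated gradient only at points of $\Gamma$, and it needs no rate for that direction. Everywhere else, our upper bounds on the criterion hold for every dividing line. Hence Theorem 3.2 also holds for the other single-curve estimator of QS, which maximizes the difference in (3) over all dividing lines, because its criterion is at least $M_N^*$. Spots with two boundary curves are not treated here.

Avoiding Theorem 3.1 of QS has a further benefit. The uniform rate for the gradient in part (i) of that theorem can fail when only variances are finite (Example 3). The present proof shows that their main theorem is unaffected.

## Appendix

## A Proof Of Theorem 3.1

Let $D$ be the maximum of $|\sum_{z\in A}\epsilon_z|$ over all pixel sets $A$ cut out by the intersection of a closed disc and a half-plane. Write $K(u)=k(|u|)$ on $B$. The identities
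$$K(u)=k(1)1\{|u|\le1\}-\int_0^1k'(s)1\{|u|\le s\}\,ds,\qquad u_jK(u)=\int_{-1}^1K(u)1\{u_j>s\}\,ds-K(u)$$
show that the left side of (4) is at most $3\{k(1)+\int_0^1|k'|\}D$. So it suffices to bound $D$.

We use a standard counting fact (Dudley 1978; Sauer 1972). As $g$ ranges over a $d$-dimensional vector space of functions, the sets $\{g\ge0\}$ cut at most $(N+1)^d$ different subsets out of any $N$ points. The span of $1,x,y,x^2+y^2$ yields all closed discs and half-planes, and open half-planes cut out the same pixel sets as closed ones. So there are at most $(N+1)^8=O(n^{16})$ sets $A$.

From $\cosh x\le e^{x^2/2}$ and $e^y\ge1+y$, we get
$$e^{x-x^2/2}\le 2-e^{-x-x^2/2}\le1+x+x^2/2 .$$
Put $\lambda=\sqrt{\log n}/n$. For each $A$ and either sign, independence gives
$$E\exp\Big(\pm\lambda\sum_{z\in A}\epsilon_z-\frac{\lambda^2}2\sum_{z\in A}\epsilon_z^2\Big)\le\Big(1+\frac{\lambda^2\sigma^2}2\Big)^N\le n^{\sigma^2/2}.$$
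By Markov's inequality, the exponent exceeds $(18+\sigma^2/2)\log n$ with probability at most $n^{-18}$. Taking a union over $A$ and the two signs, we obtain, with probability $1-O(n^{-2})$,
$$D\le n\sqrt{\log n}\,\Big(18+\frac{\sigma^2}2+\frac1{2N}\sum_z\epsilon_z^2\Big). \tag{6}$$
By the Borel–Cantelli lemma, (6) holds almost surely for all large $n$. The last factor is bounded by (C4), which proves (4). ∎

## B Proof Of Theorem 3.2

Fix an outcome for which (4) holds. The rest of the argument is deterministic, and every $o(1)$ is uniform in the point $p$ and the half-plane $H$. Put $m=n^2h^2$, so that $n\sqrt{\log n}=o(m)$ by (C3). Set $f=0$ outside $\Omega$.

**Step 1: Sums become integrals.** For $w\in\mathcal W$,
$$\frac1m\sum_zZ_zw(u_z)=\int f(p+hu)w(u)\,du+o(1), \tag{7}$$
$$\frac1m\sum_zw(u_z)=\int 1_\Omega(p+hu)w(u)\,du+o(1), \tag{8}$$
and (8) also holds for $w=u_iu_jK$.

Indeed, (4) lets us replace $Z_z$ by $f(z)$. Both left sides are then Riemann sums of bounded functions, over squares of area $1/m$ in the variable $u$. Only $O(m)$ squares meet the window. Of these, $O(n)=o(m)$ meet $\Gamma$, the rim of the window or the edge of $H$. On each of the others, the integrand oscillates by $o(1)$, by uniform continuity and $nh\to\infty$.

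**Step 2: Away from the curve.** Let $p=te_\theta$ with $t\in I_\theta$, and suppose that the window at $p$ misses $\Gamma$. Then $f=f(p)+o(1)$ on the part of the window in $\Omega$. By (C5), for each half $H$, the integral in (8) with $w=K1_H$ is at least $\frac12\int_{|u|\le1/2}K>0$. Dividing (7) by (8) gives $\widehat a(p,H)=f(p)+o(1)$ for every half $H$. Hence
$$M_N^*(t,\theta)=o(1). \tag{9}$$

**Step 3: On the curve.** Define $\psi(te_\theta)=r(\theta)-t$ for $t>0$. This function is continuously differentiable, vanishes on $\Gamma$, and is positive inside $\Gamma$ and negative outside. On a fixed compact neighborhood of $\Gamma$, its gradient is uniformly continuous and $1\le|\nabla\psi|\le L$ for some constant $L$.

Let $p=r(\theta)e_\theta$, whose window lies in $\Omega$ for large $n$. Put $\nu=\nabla\psi(p)/|\nabla\psi(p)|$ and $H_\nu=\{u:\nu\cdot u>0\}$. On $B$ we have $\psi(p+hu)/h=\nabla\psi(p)\cdot u+o(1)$. So, outside a strip of width $o(1)$, the point $p+hu$ is in the foreground exactly when $u\in H_\nu$. Therefore
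$$\int_B\big|f(p+hu)-f_2(p)-J(p)1_{H_\nu}(u)\big|\,du=o(1). \tag{10}$$

With $v_z=(1,u_z^T)^T$, the normal equations of (2) are
$$\Big[\frac1m\sum_zv_zv_z^TK(u_z)\Big]\binom{\alpha}{hG}=\frac1m\sum_zZ_zv_zK(u_z).$$
By (8) and radial symmetry, the matrix tends to $\mathrm{diag}(1,\kappa,\kappa)$, where $\kappa=\int u_1^2K>0$. By (7) and (10), the right side is bounded, and its last two entries form the vector
$$J(p)\int_{H_\nu}uK(u)\,du+o(1)=\mu J(p)\nu+o(1),\qquad \mu=\int_{u_1>0}u_1K>0 .$$
Thus $hG(p)=(\mu/\kappa)J(p)\nu+o(1)$. Since $|J|\ge J_0$, it follows that $G(p)/|G(p)|=\pm\nu+o(1)$.

Within $B$, the two halves in (3) therefore agree with $H_\nu$ and its complement, up to sets of area $o(1)$. By (7), (8) and (10), the two averages are $f_1(p)+o(1)$ and $f_2(p)+o(1)$, in some order. Hence
$$M_N^*(r(\theta),\theta)=|J(p)|+o(1)\ge J_0+o(1). \tag{11}$$

**Step 4: Conclusion.** By (9) and (11), for all large $n$ and all $\theta$, the window at any maximizing point $te_\theta$ contains a point $q\in\Gamma$. Then
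$$|t-r(\theta)|=|\psi(te_\theta)-\psi(q)|\le Lh .$$
This bound is preserved when ties are averaged, and (5) is proved. ∎

**The improvement to $o(h)$.** Fix $\delta>0$. Let $p_0=r(\theta)e_\theta$ and $p=p_0+\tau he_\theta$, where $\delta\le|\tau|\le L$. On $B$,
$$\psi(p+hu)/h=-\tau+\nabla\psi(p_0)\cdot u+o(1).$$
As in (10), $f(p+hu)$ equals a constant plus or minus $J(p_0)1_S(u)$, up to $o(1)$ in $L^1(B)$. Here $S$ is a half-plane at distance at least $\delta/L$ from the origin. The $K$-weighted average of $1_S$ over any half of $B$ lies in $[0,\rho]$, where $\rho=2\int_{u_1>\delta/L}K<1$. By (7) and (8), the criterion at $p$ is at most $\rho|J(p_0)|+o(1)$. By (11), $p$ is not a maximizer for large $n$. So the error is eventually at most $\delta h$ for all $\theta$, and $\delta$ is arbitrary. ∎

## C Three Examples

In all three examples, the pixels are the centers of their squares, $K$ is uniform on $B$, and $r\equiv1/4$. We write $F$ for the foreground and fix a closed square $Q$ in the interior of the background.

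**Example 1: The search cannot extend to the border.** Take $f(x,y)=x+y+\frac12 1_F$, independent errors equal to $\pm1$ with equal probability, and $h=n^{-1/4}$. Let $z_0$ be the upper right pixel, and let $p=z_0-(1,1)/(10n)$, which lies on the ray $\theta=\pi/4$.

By (8), the matrix of the normal equations at $p$ tends to the nonsingular moment matrix of a quarter disc. Least squares reproduces planes, so (4) gives, almost surely,
$$G(p)=(1,1)+O\big(\sqrt{\log n}/(nh^3)\big)\to(1,1).$$
For large $n$, one half of the window then contains only the pixel $z_0$, while the other half has average $f(z_0)+o(1)$. So the criterion at $p$ tends to $1$. At points at least $h/2$ from the border, it is at most $1/2+o(1)$ by (7) and (8). A search over all of $[0,R_\theta]$ is therefore inconsistent.

**Example 2: With only finite variances, the images cannot be drawn independently.** Take $f=1_F$, $h=n^{-0.45}$ and $I_\theta=[0,R_\theta-h]$, so that $m=n^{1.1}$. Let the errors be symmetric with $P(|\epsilon|>t)=t^{-5/2}$ for $t\ge1$, and draw them afresh for each $n$.

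For a pixel $z\in Q$, let $D_z$ be the quantity $D$ of Appendix A with $\epsilon_z$ replaced by zero. Let $E_z$ be the event that $|\epsilon_z|>n^{1.2}$ and $D_z\le n^{1.1}$. By (6), Markov's inequality and independence, $P(E_z)\ge n^{-3}/2$ for large $n$. The events $E_z$ are disjoint, because $D_z$ bounds every other error. Their union thus has probability at least $c/n$ for some $c>0$, and it occurs for infinitely many $n$ almost surely.

On $E_z$, the criterion at $z$ is at least of order $n^{0.1}$, whereas it is $O(1)$ at every searched point whose window misses $z$. The estimate on the ray through $z$ is then within $h$ of $z$, so almost sure consistency fails.

**Example 3: The gradient rate of QS needs more than finite variances.** Theorem 3.1(i) of QS asserts that the gradient error is almost surely $o(h)+O(\sqrt{\log n}/(nh^2))$, uniformly away from $\Gamma$ and the border. Take $f$ and the error law of Example 2, now with a fixed error sequence, and let $h=n^{-1/3}$. The asserted bound is $O(n^{-1/3}\sqrt{\log n})$.

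With probability tending to one, some pixel $z\in Q$ has $|\epsilon_z|>n^{3/4}$. Choose such a pixel using only the absolute values of the errors, and let $p=z-(h/2,0)$. By the normal equations, the first coordinate of $G(p)$ is a linear combination of errors in which $\epsilon_z$ has a coefficient of exact order $1/(mh)=1/n$. The sign of $\epsilon_z$ is independent of all the absolute values and the other signs. So $|G(p)|\ge cn^{-1/4}$, for some $c>0$, with probability at least $1/2-o(1)$. Since $\nabla f(p)=0$, this contradicts the asserted bound.
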